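\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{From Local Back to Global:\\
A Sharp Lipschitz Threshold for $k^*$-Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k^*$-nearest neighbors algorithm of Anava and Levy estimates an $L$-Lipschitz function separately at every decision point, with an error bound tailored to that point. Its predictions, however, need not fit together into a function of moderate slope. We determine how far this can be repaired. In every metric space, an efficiently computable $3L$-Lipschitz predictor retains the per-point guarantee up to an absolute constant. Below $3L$, every estimator loses a worst-case factor of order $\sqrt{\log n}$ for bounded noise and $\sqrt n$ for noise of finite variance, and both orders are tight. In Hilbert space the threshold is $(1+\sqrt2)L$. In an arbitrary normed space it is $(1+\kappa)L$, where $\kappa$ is the finite Kottman constant of the space. An $L$-Lipschitz fit, such as Lipschitz least squares, suffers the full loss already in the plane.
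\end{abstract}

\section{Introduction}
There are two standard ways to learn a Lipschitz function from noisy labels. Global methods fit one Lipschitz function to all of the data. Local methods, such as nearest neighbors, treat each decision point as a separate problem. The $k^*$-NN algorithm of Anava and Levy \cite{AL} is a particularly clean local method. Given arbitrary data points and a decision point $x_0$, it computes the weights that minimize an explicit error bound $r(x_0)$, and its prediction is within $r(x_0)$ of the truth with probability $1-\delta$.

What a local method gives up is control of the slope. The $k^*$-NN prediction can be $2(n-1)$ times steeper than the target, even on the line and with exact labels (see Section~\ref{sec:def}). Yet a Lipschitz bound on the predictor is often required: it certifies stability under perturbations of the input, and it is the usual definition of individual fairness \cite{DHPRZ}. It is therefore natural to ask for the smallest $M$ such that an $ML$-Lipschitz predictor can match the guarantee of $k^*$-NN at each point, up to a constant factor.

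Since the target is $L$-Lipschitz, one might expect the answer to be $M=1$. The following classification example, with $L=1$, suggests otherwise. Take two large groups of sites, at distance $1/3$ across groups and $2/3$ within a group, and observe several labels at each site. A label equals $1$ with probability $2/3$ in the first group and $1/3$ in the second. By chance, some sites of the first group show only zeros, and some sites of the second show only ones. Any one of these readings could be the truth, since changing that single value keeps the function $1$-Lipschitz. A predictor that is reliable at each point must therefore accept most of them, and accepting one from each group forces slope $3$.

In this paper we show that this example is the worst possible, and we find its counterpart in every normed space. The loss stays bounded when $M>1+\kappa$ and diverges when $M<1+\kappa$, where $\kappa\in[0,2]$ measures how far apart arbitrarily many unit vectors can be. The upper bound is attained by post-processing $k^*$-NN. Whenever two of its predictions are incompatible, the points in an ellipse around them vote on which to discard. The procedure relies on distances between data points, whose use Anava and Levy proposed as a direction for future work.

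Section~\ref{sec:def} sets up the problem. Section~\ref{sec:alg} states the results, presents the algorithm and the lower bound, and works out the main special cases. Section~\ref{sec:conc} lists what remains open.

\subsection{Related Work}
Estimation at a single point is well understood. For Gaussian noise and convex classes, optimized affine rules are minimax up to a small constant \cite{Donoho}, and nearest neighbor rules with a local choice of $k$ adapt to the local dimension \cite{Kpotufe}. These results place no constraint on how the estimates at different points relate to each other.

Learning with Lipschitz predictors in metric spaces was developed in \cite{LB,GKK}, and efficient proper learning of Lipschitz functions is studied in \cite{LMV}. There the error is averaged over the input. Our threshold is invisible to squared error averaged over a known distribution, because projecting onto the convex set of $L$-Lipschitz functions cannot increase that error.

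The closest results give Lipschitz predictors whose error is controlled at all points \emph{simultaneously}. Schmidt-Hieber and Zamolodtchikov \cite{SZ} prove a design-dependent local rate for least squares on $[0,1]$, for locally doubling designs and a Lipschitz constraint slightly larger than the true constant. Hong, Ghoukasian and Kratsios \cite{HGK} apply Lipschitz envelopes to local averages in metric spaces, and control the noise by a union bound. Simultaneous control brings a logarithmic factor that the per-point guarantee of $k^*$-NN does not have. We remove this factor for every design above the threshold, and show that an unbounded factor is necessary below it. We know of no earlier result of either kind.

Several tools are borrowed. The greedy choice of anchors follows Mettu and Plaxton \cite{MP}. Settling pairwise contests by a majority of independent estimates is the idea behind median-of-means tournaments \cite{LM}. The extension formula is McShane's \cite{McShane}. The constant $\kappa$ comes from Kottman's work on packing \cite{Kottman}, and our use of Ramsey's theorem is in the style of Brunel and Sucheston \cite{BS}. One Euclidean example is a locally dense code \cite{DMS}, built from BCH codes as in \cite{Khot}.

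\section{Problem Definition}\label{sec:def}
Let $X\neq\{0\}$ be a real normed space with distance $\rho$. This covers all metric spaces, since each of them embeds isometrically in a normed space and real Lipschitz functions extend with the same constant \cite{McShane}. We are given fixed points $x_1,\dots,x_n\in X$, not necessarily distinct, and labels $y_i=f(x_i)+\epsilon_i$. Fix $\delta\in(0,1/4]$. Following \cite{AL}, we assume:
\begin{enumerate}
\item[(1)] \textbf{The target is Lipschitz}, with a known constant $L$. We rescale so that $L=1$.
\item[(2)] \textbf{The noise terms are independent and have mean zero.} We treat two models. For \emph{bounded noise}, $|\epsilon_i|\le b$, and we put $C(\delta)=b\sqrt{2\log(2/\delta)}$. For \emph{finite variance}, $\E\epsilon_i^2\le b^2$, and we put $C(\delta)=b/\sqrt\delta$.
\end{enumerate}
By the inequalities of Hoeffding and Chebyshev respectively, every fixed vector $\alpha$ satisfies $|\sum_i\alpha_i\epsilon_i|\le C(\delta)\|\alpha\|_2$ with probability at least $1-\delta$. Write $C=C(\delta)$, and let
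\[
U(s)=C(\delta/s)/C(\delta),\qquad s\ge1,
\]
be the cost of a union bound over $s$ events. For finite variance, $U(s)=\sqrt s$. For bounded noise, $U(s)^2=1+\log s/\log(2/\delta)$. In both cases $1\le U(s)\le\sqrt s$.

At a decision point $x$, the $k^*$-NN algorithm solves
\[
r(x)=\min_{\alpha\in\Delta_n}\Big\{C\|\alpha\|_2+\sum_{i=1}^n\alpha_i\rho(x,x_i)\Big\}
\]
over the simplex, and predicts $Y(x)=\sum_i\alpha_iy_i$ with the optimal weights. Let $S(x)$ be their support. By \cite[Theorem 3.1]{AL}, the optimal $\alpha_i$ is proportional to $(r(x)-\rho(x,x_i))_+$. Also, $r$ is positive, and it is $1$-Lipschitz as a minimum of $1$-Lipschitz functions. Hence
\begin{equation}\label{eq:support}
\rho(x,x_i)\le r(x)\quad\text{and}\quad r(x_i)\le2r(x)\qquad\text{for all }i\in S(x).
\end{equation}
The error $e(x)=Y(x)-f(x)$ satisfies $|e(x)|\le|\sum_i\alpha_i\epsilon_i|+\sum_i\alpha_i\rho(x,x_i)$. It follows that for all $s,t\ge1$,
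\begin{equation}\label{eq:tail}
\Prob\big(|e(x)|>U(s)\,r(x)\big)\le\delta/s,\qquad
\Prob\big(|e(x)|>t\,r(x)\big)\le\delta/t^2 .
\end{equation}

To see that $Y$ can be steep, take $X=\reals$, $C=1$ and $f(x)=x$, with one exact label at $0$ and $n-1$ exact labels at $1$. As $x\downarrow0$ we have $r(x)=1+x+O(x^2)$, and so $Y(x)=2(n-1)x+O(x^2)$.

\paragraph{The price of a Lipschitz predictor.}
For $M\ge1$, an \emph{$M$-Lipschitz estimator} maps the labels to an $M$-Lipschitz function $\hat f:X\to\reals$. It may be randomized, and may depend in any way on the data points, $b$ and $\delta$. The \emph{price} $\Pi_X(M,n)$ is the infimum of all $K$ such that every list of at most $n$ data points in $X$ admits an $M$-Lipschitz estimator with
\[
\Prob\big(|\hat f(x_0)-f(x_0)|>K\,r(x_0)\big)\le\delta\qquad\mathbf{(G)}
\]
for every $x_0\in X$ and every target and noise satisfying (1) and (2). Without the Lipschitz requirement, $k^*$-NN achieves $\mathbf{(G)}$ with $K=1$.

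The standard construction uses the $1$-Lipschitz envelope
\[
\hat f(x)=\min_i\{Y(x_i)+U(n)r(x_i)+\rho(x,x_i)\}.
\]
With probability at least $1-\delta$ we have $|e(x_i)|\le U(n)r(x_i)$ for all $i$. In that case $0\le\hat f(x_0)-f(x_0)\le2U(n)r(x_i)+2\rho(x_0,x_i)$ for every $i$. Taking $i\in S(x_0)$ gives the baseline
\begin{equation}\label{eq:baseline}
\Pi_X(M,n)\le6\,U(n)\qquad\text{for all }M\ge1 .
\end{equation}

\section{Algorithm and Analysis}\label{sec:alg}
Let $N(s)$ be the supremum of the sizes of finite sets of unit vectors in $X$ whose pairwise distances exceed $s$. The \emph{finite Kottman constant} of $X$ is
\[
\kappa(X)=\inf\{s>0:N(s)<\infty\}.
\]
It equals $0$ in finite dimension, $\sqrt2$ for $\ell_2$, and $2$ for $\ell_\infty$. Below, asymptotic bounds refer to $n\to\infty$ unless stated otherwise, and their constants may depend on $M$ and $\delta$. Our main theorem identifies the threshold in every space.

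\begin{theorem}\label{thm:main}
Let $X$ be a normed space.
\begin{enumerate}
\item[(i)] If $M>1+\kappa(X)$, then $\sup_n\Pi_X(M,n)<\infty$ in both noise models.
\item[(ii)] If $1\le M<1+\kappa(X)$, then there is $c=c(X,M,\delta)>0$ such that, for large $n$, the price $\Pi_X(M,n)$ is at least $c\sqrt{\log\log n}$ for bounded noise and at least $c\sqrt{\log n/\log\log n}$ for finite variance.
\end{enumerate}
\end{theorem}

For the most common spaces we also settle the threshold itself and obtain stronger lower bounds. Recall that $U(n)$ has order $\sqrt{\log n}$ for bounded noise and equals $\sqrt n$ for finite variance.

\begin{theorem}\label{thm:special}
The following hold in both noise models, except where one is specified.
\begin{enumerate}
\item[(a)] \textbf{General metrics.} Every $X$ satisfies $\Pi_X(3,n)\le138$. If $1\le M<3$, then $\Pi_{\ell_\infty}(M,n)=\Theta(U(n))$.
\item[(b)] \textbf{Hilbert space.} Every inner product space satisfies $\Pi_X(1+\sqrt2,n)\le138$. If $1\le M<2$, then $\Pi_{\ell_2}(M,n)=\Theta(U(n))$. If $2\le M<1+\sqrt2$, then for some $c=c(M)>0$ and all large $n$, the price in $\ell_2$ is at least $(\log n)^c$ for bounded noise and at least $\exp((\log n)^c)$ for finite variance.
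\item[(c)] \textbf{Euclidean $\reals^d$.} In the plane, $\Pi_{\reals^2}(1,n)=\Theta(U(n))$. For bounded noise and fixed $1<M<2$, we have $\sup_n\Pi_{\reals^d}(M,n)=\Theta(\sqrt d)$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main}(i) in Section~\ref{sec:upper}, Theorem~\ref{thm:main}(ii) in Section~\ref{sec:lower}, and Theorem~\ref{thm:special} in Section~\ref{sec:special}.

\subsection{Achieving $\mathbf{(G)}$ Efficiently}\label{sec:upper}
Algorithm~\ref{alg} first selects \emph{anchors}, which are data points whose $k^*$-NN estimates use disjoint sets of labels. If the estimates at two anchors are incompatible with slope $M$, then each sufficiently accurate anchor in the ellipse with those foci contradicts one of them at slope $1$. A weighted vote decides which of the two to discard. An anchor may face a great many such votes, but a large jury rarely errs, and above the threshold few of its juries can be small.

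\begin{algorithm}[t]
\caption{Lipschitz $k^*$-NN}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: data points, labels, the constant $C$, and a slope $M\ge1$.
\STATE Run $k^*$-NN at each data point to get $r(x_i)$, $S(x_i)$ and $Y(x_i)$.
\STATE Scan the points in nondecreasing order of $r$. Make $x_i$ an \emph{anchor} if $S(x_i)$ is disjoint from $S(a)$ for all earlier anchors $a$.
\STATE For each anchor $a$, let $R_a=2^{\lceil\log_2r(a)\rceil}$.
\FOR{each pair of distinct anchors $a,z$}
\STATE Put $R=\max\{R_a,R_z\}$ and form the \emph{jury}
\[
J(a,z)=\{\text{anchors }c:\ R_c\le R,\ \ \rho(a,c)+\rho(c,z)\le M\rho(a,z)+R\}.
\]
\STATE Give juror $c$ the weight $w_c=1+\log_2(R/R_c)$.
\STATE Say that $c$ \emph{opposes} $v\in\{a,z\}$ if $|Y(v)-Y(c)|>\rho(v,c)+3R$.
\IF{$|Y(a)-Y(z)|>M\rho(a,z)+7R$}
\STATE \emph{Mark} each of $a,z$ whose opponents carry at least half of the jury's weight. (Marked anchors still take part in all other votes.)
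\ENDIF
\ENDFOR
\STATE \textbf{Return}: $\hat f(x)=\min\{Y(a)+7R_a+M\rho(x,a):a\text{ unmarked}\}$, or $\hat f=0$ if all anchors are marked.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $M\ge1$, and suppose that
\[
\Gamma=\sup_{t\ge1}\ \frac1t\,N\big((M-1)(1+1/t)\big)
\]
is finite. Algorithm~\ref{alg} always returns an $M$-Lipschitz function, and for every $x_0\in X$,
\[
\Prob\big(|\hat f(x_0)-f(x_0)|>(5M+37)\,r(x_0)\big)\le7\Gamma\delta .
\]
Consequently $\Pi_X(M,n)\le(5M+37)\,U(7\Gamma)$ for all $n$. Given the distances, the algorithm takes $O(n^3)$ time, and each prediction takes $O(n)$ time.
\end{theorem}

Since $\Gamma\le N(M-1)$, this proves Theorem~\ref{thm:main}(i). The geometry of $X$ enters the proof only through the next lemma. For distinct anchors $a,z$, write
\[
g(a,z)=\frac{(M-1)\rho(a,z)}{\max\{R_a,R_z\}} .
\]

\begin{lemma}\label{lem:count}
Fix an anchor $a$ and $t\ge1$. Let $Z$ be a set of anchors $z\ne a$ that have a common value of $R_z$ and satisfy $g(a,z)\le t$. Then
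\[
\sum_{z\in Z}(5/8)^{|J(a,z)|-2}\le\tfrac83\,\Gamma t .
\]
\end{lemma}

\begin{proof}
The number $R=\max\{R_a,R_z\}$ is the same for all $z\in Z$. Order $Z$ by nondecreasing distance from $a$, and let $m_z$ be the number of predecessors of $z$ that lie in $J(a,z)$. This jury also contains $a$ and $z$, so $m_z\le|J(a,z)|-2$.

Suppose that $z'$ precedes $z$ and $z'\notin J(a,z)$. Write $z-a=su$ and $z'-a=s'u'$, where $u,u'$ are unit vectors and $0<s'\le s$. Since $R_{z'}\le R$, exclusion from the jury means that $\|z-z'\|>Ms+R-s'$. Therefore
\[
s\|u-u'\|\ge\|z-z'\|-(s-s')>(M-1)s+R .
\]
As $g(a,z)\le t$, we get $\|u-u'\|>(M-1)(1+1/t)$.

Now color the set $\{z:m_z\le m\}$ greedily, in order, with $m+1$ colors, so that no $z$ shares its color with a predecessor in $J(a,z)$. By the previous paragraph, each color class has at most $N((M-1)(1+1/t))\le\Gamma t$ elements. With $q=5/8$ we conclude that
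\[
\sum_{z\in Z}q^{m_z}=(1-q)\sum_{m\ge0}q^m\,|\{z:m_z\le m\}|
\le(1-q)\,\Gamma t\sum_{m\ge0}(m+1)q^m=\frac{\Gamma t}{1-q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The output is either zero or a minimum of $M$-Lipschitz functions. The anchors, juries and weights do not depend on the labels. The anchors have disjoint supports, so they are distinct points and their errors $e(a)$ are independent. We proceed in three steps.

\textbf{Step (1): unmarked anchors nearly keep their values.}
If a juror of the pair $a,z$ opposes neither of them, the triangle inequality gives $|Y(a)-Y(z)|\le M\rho(a,z)+7R$. So whenever this inequality fails, every juror opposes $a$ or $z$, and one of the two is marked. Any unmarked $a,z$ therefore satisfy
\[
Y(z)+7R_z+M\rho(a,z)\ge Y(a)-7R_a .
\]
Since also $\hat f(a)\le Y(a)+7R_a$, we obtain
\begin{equation}\label{eq:keep}
|\hat f(a)-Y(a)|\le7R_a\qquad\text{for every unmarked anchor }a .
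\end{equation}

\textbf{Step (2): an accurate anchor is rarely marked.}
Fix an anchor $a$. For $z\ne a$, let $F_z$ be the event that $|e(a)|\le R_a$ and $a$ is marked in the vote on the pair $a,z$. Write $J=J(a,z)$, $g=g(a,z)$ and $W=\sum_{c\in J}w_c$. On $F_z$, every anchor $c$ satisfies
\[
|Y(a)-Y(c)|\le\rho(a,c)+R+|e(c)| .
\]
Thus on $F_z$ we have $|e(z)|>(6+g)R$, and every juror $c$ that opposes $a$ has $|e(c)|>2R$. Let $I$ and $I_c$ be the indicators of these two inequalities. Since $2R/R_c=2^{w_c}$, Equation~\eqref{eq:tail} gives
\[
\E I\le\frac{4\delta\cdot4^{-w_z}}{(6+g)^2},\qquad
\E I_c\le\delta\,4^{-w_c},\qquad
\E\,4^{w_cI_c}\le1+\delta\le\frac54 .
\]
The anchor $a$ does not oppose itself, so $F_z$ implies $w_z+\sum_{c\in J\setminus\{a,z\}}w_cI_c\ge W/2$. By independence,
\[
\Prob(F_z)\le2^{-W}\,\E\Big[I\,4^{w_z}\prod_{c\in J\setminus\{a,z\}}4^{w_cI_c}\Big]
\le2^{-W}\,\frac{4\delta}{(6+g)^2}\Big(\frac54\Big)^{|J|-2}.
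\]
Define the integer $k$ by $R_z=2^kR_a$. Then $w_a+w_z=2+|k|$, and all other weights are at least $1$. Hence
\[
\Prob(F_z)\le\delta\,2^{-|k|}\,\frac{(5/8)^{|J|-2}}{(6+g)^2}.
\]
For each $k$, split the anchors $z$ into those with $g\le8$ and those with $2^{j-1}<g\le2^j$, for $j\ge4$. Applying Lemma~\ref{lem:count} to each part yields
\[
\sum_{z\ne a}\Prob(F_z)
\le\delta\sum_{k\in\mathbb Z}2^{-|k|}\cdot\frac83\,\Gamma\Big(\frac8{36}+\sum_{j\ge4}\frac{2^j}{4^{j-1}}\Big)
\le\delta\cdot3\cdot\frac83\,\Gamma\cdot\frac34=6\Gamma\delta .
\]
Moreover, $\Prob(|e(a)|>R_a)\le\delta$ and $\Gamma\ge1$. So with probability at least $1-7\Gamma\delta$, the anchor $a$ is unmarked and $|e(a)|\le R_a$. In that case \eqref{eq:keep} gives $|\hat f(a)-f(a)|\le8R_a$.

\textbf{Step (3): every decision point has a nearby anchor.}
Pick $i\in S(x_0)$. By the greedy selection there is an anchor $a$, possibly $x_i$ itself, with $r(a)\le r(x_i)$ and $S(a)\cap S(x_i)\ne\emptyset$. By \eqref{eq:support},
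\[
\rho(x_0,a)\le r(x_0)+r(x_i)+r(a)\le5r(x_0),\qquad R_a\le2r(a)\le4r(x_0).
\]
On the event from Step (2),
\[
|\hat f(x_0)-f(x_0)|\le(M+1)\rho(x_0,a)+8R_a\le(5M+37)\,r(x_0).
\]
To bound the price, run the algorithm with $\delta/(7\Gamma)$ in place of $\delta$. This multiplies $r$ by at most $U(7\Gamma)$.

\textbf{Running time:} The $k^*$-NN computations take $O(n^2\log n)$ time in total \cite{AL}, and selecting the anchors takes $O(n^2)$. Each of the $O(n^2)$ votes takes $O(n)$ time, as does an evaluation of $\hat f$.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}
We now generalize the example from the introduction. Let $0<\theta\le2$ and $\ell\ge1$. A \emph{$(D,\theta,\ell)$-configuration} consists of nonempty finite sets $A,B\subset X$, whose elements we call \emph{sites}, and a $D$-regular bipartite graph between them, such that:
\begin{itemize}
\item distinct sites on the same side are at distance at least $\theta$;
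\item sites on opposite sides are at distance at least $1$;
\item adjacent sites are at distance at most $\ell$.
\end{itemize}

\begin{lemma}\label{lem:lower}
Suppose that $X$ contains a $(D,\theta,\ell)$-configuration with $n_0$ sites and $D\ge18$, and that $\gamma=(1+\theta-M\ell)/\theta$ is positive. Then
\begin{align*}
\Pi_X(M,mn_0)&\ge\gamma\sqrt{\frac{m}{8\log(2/\delta)}}
&&\text{for bounded noise, where }m=\lfloor\log_2(D/9)\rfloor,\\
\Pi_X(M,n_0)&\ge\gamma\sqrt{\delta D}/6
&&\text{for finite variance.}
\end{align*}
\end{lemma}

\begin{proof}
For bounded noise, let $m$ be as stated, $h=b$ and $q=1/2$. For finite variance, let $m=1$, $h=b\sqrt D/3$ and $q=9/(D+9)$.

\textbf{Targets:} Let $f_0=\theta-1$ on $A$ and $f_0=0$ on $B$. For a site $v$, let $f_v$ agree with $f_0$ except at $v$, where $f_v(v)=-1$ if $v\in A$ and $f_v(v)=\theta$ if $v\in B$. The function $f_0$ is $1$-Lipschitz because $|\theta-1|\le1$. So is $f_v$, since its value at $v$ differs by $\theta$ from the other values on the same side, and by $1$ from those on the opposite side. Now multiply the configuration and all these functions by $h/\theta$, and extend the functions to $X$. After this scaling, $|f_v(v)-f_0(v)|=h$.

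\textbf{Labels:} Put $m$ data points at each site, so that $r(v)\le C/\sqrt m$. Under the law $\Prob_0$ the labels are independent. Each label at $v$ equals $f_v(v)$ with probability $q$, and otherwise takes the value that makes its mean $f_0(v)$. In the first model the noise is $\pm b$. In the second it has variance $h^2q/(1-q)=b^2$.

Let $E_v$ be the event that all labels at $v$ equal $f_v(v)$, and let $\Prob_v=\Prob_0(\,\cdot\mid E_v)$. This is an admissible law with target $f_v$: the noise vanishes at $v$ and is unchanged elsewhere. Under $\Prob_0$, the likelihood ratios $Z_v=q^{-m}\mathbf 1_{E_v}$ are independent, with mean $1$ and variance $q^{-m}-1\le D/9$.

\textbf{Estimators:} Fix an $M$-Lipschitz estimator, and consider the random set
\[
H=\{v:|\hat f(v)-f_v(v)|<\gamma h/2\}.
\]
It contains no edge. Indeed, adjacent sites $a\in A\cap H$ and $z\in B\cap H$ would satisfy
\[
\hat f(z)-\hat f(a)>(1+\theta)h/\theta-\gamma h=M\ell h/\theta\ge M\rho(a,z).
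\]
Let $\bar Z_v$ be the average of $Z_u$ over the $D$ neighbors $u$ of $v$. Each edge has at most one endpoint in $H$, so
\[
\sum_{v\in H}Z_v=\sum_{v\in H}Z_v\bar Z_v+\sum_{v\in H}Z_v(1-\bar Z_v)
\le\frac1D\sum_{\text{edges }uv}Z_uZ_v+\sum_vZ_v(1-\bar Z_v)_+ .
\]
Under $\Prob_0$, the first term on the right has mean $n_0/2$. For the second, $\bar Z_v$ is independent of $Z_v$ and has mean $1$ and variance at most $1/9$. Hence
$\E_0[Z_v(1-\bar Z_v)_+]=\frac12\E_0|1-\bar Z_v|\le\frac16$. Altogether,
\[
\sum_v\Prob_v(v\in H)=\E_0\sum_{v\in H}Z_v\le\tfrac23\,n_0 .
\]
So for some site $v$, the error at $v$ under $\Prob_v$ is at least $\gamma h/2$ with probability at least $1/3>\delta$. Thus $\mathbf{(G)}$ forces $K\ge\gamma h\sqrt m/(2C)$, which gives both bounds.
\end{proof}

The special form of the noise is not essential. The last part of the proof uses only that the likelihood ratios are independent with variance at most $D/9$. With one label per site and i.i.d.\ Gaussian noise of variance $\sigma^2$, this holds for $h=\sigma\sqrt{\log(1+D/9)}$.

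It remains to find configurations in a general space. The definition of $\kappa(X)$ provides a star with many well-separated leaves, whereas we need large degree on both sides. The following lemma, proved in Appendix~\ref{app}, bridges this gap.

\begin{lemma}\label{lem:config}
If $0<\theta<\kappa(X)$, $\ell>1$ and $D\ge2$, then $X$ contains a $(D,\theta,\ell)$-configuration with $2D^D$ sites.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose $0<\theta<\kappa(X)$ and $\ell>1$ with $1+\theta>M\ell$. Let $D$ be the largest integer with $2D^{D+1}\le n$, so that $D=\Theta(\log n/\log\log n)$. Apply Lemma~\ref{lem:lower} to the configuration of Lemma~\ref{lem:config}. Since $m\le D$, at most $n$ data points are used.
\end{proof}

\subsection{Special Cases}\label{sec:special}
Here we prove Theorem~\ref{thm:special}. Most of the examples use the complete bipartite graph, for which $n_0=2D$. Suppose that $X$ contains such configurations for all $D$, with $\gamma$ bounded away from zero. Apply Lemma~\ref{lem:lower} with $D=\lfloor\sqrt n\rfloor$ for bounded noise and $D=\lfloor n/2\rfloor$ for finite variance. Together with \eqref{eq:baseline}, this gives $\Pi_X(M,n)=\Theta(U(n))$.

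\paragraph{General metrics.}
For $M=3$ we have $\Gamma=1$, because unit vectors are at distance at most $2$. Theorem~\ref{thm:alg} bounds the price by $52\sqrt7<138$. For $M<3$, take the complete bipartite graph with its shortest-path metric, which embeds isometrically in $\ell_\infty$. Here $\theta=2$, $\ell=1$ and $\gamma=(3-M)/2$. This proves (a).

The same bound holds for binary classification. In the proof of Lemma~\ref{lem:lower}, take $h=2/3$, $q=1/3$ and $m=\lfloor\log_3(D/9)\rfloor$, and add $1/3$ to all targets. This is the example from the introduction. Every $M$-Lipschitz estimator errs by at least the constant $(3-M)/6$, with probability at least $1/3$, for some target and site. The $k^*$-NN radius at every site is $O(1/\sqrt{\log n})$.

\paragraph{Hilbert space.}
Suppose that $k\ge2$ unit vectors have pairwise distances greater than $\sqrt2(1+1/t)$. Their inner products are less than $-2/t$, so expanding the squared norm of their sum gives $0<k-2k(k-1)/t$. Hence $k\le2(k-1)<t$. Thus $\Gamma=1$ for $M=1+\sqrt2$, and the price is again below $138$.

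For $M<2$, split the vertices of a regular simplex into two sets of size $D$. This gives a complete bipartite configuration with $\theta=\ell=1$ and $\gamma=2-M$.

For $2\le M<1+\sqrt2$, choose $\eta\in(0,1)$ with $M\sqrt{(1+\eta)/(1-\eta)}<1+\sqrt2$. Let $k+1$ be a large power of two, and put $s=\lfloor k^{\eta/3}\rfloor$ and $w=\lceil(1+\eta)s\rceil$, so that $s<w<2s$. The binary BCH code of length $k$ and designed distance $2s+1$ is a linear code $A\subset\{0,1\}^k$ with minimum distance greater than $2s$ and at most $(k+1)^s$ cosets \cite[Chapter 9]{MS}. Since $(1-\eta/3)(1+\eta)>1$, for large $k$ we have
\[
\binom kw\ge(k/w)^{(1+\eta)s}\ge2^s(k+1)^s .
\]
So some coset $B$ contains $D\ge2^s$ words of weight $w$, and $B\ne A$ because $0<w<2s$. Join a word of $A$ to a word of $B$ if their Hamming distance is $w$. By linearity, this graph is $D$-regular.

Distinct words on the same side are at Hamming distance at least $2s$. Every word of $B$ differs from some word of $B$ of weight $w$, and so has weight at least $2s-w$. Hence words on opposite sides are at Hamming distance at least $2s-w$. View the words as vectors in Euclidean $\reals^k$, and divide them by $\sqrt{2s-w}$. The result is a $(D,\sqrt2,\ell)$-configuration with $\ell=\sqrt{w/(2s-w)}$. By the choice of $\eta$, the gap $\gamma$ is bounded away from zero for large $k$.

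Lemma~\ref{lem:lower} uses at most $k2^k$ data points here. Taking the largest admissible $k$ with $k2^k\le n$ gives $k=\Theta(\log n)$ and $\log D=\Omega((\log n)^{\eta/3})$. This proves (b).

\paragraph{Euclidean $\reals^d$.}
In the plane, let $\theta=1/D^2$, and take the complete bipartite graph between
\[
A=\{(0,i\theta):1\le i\le D\}\quad\text{and}\quad B=\{(1,i\theta):1\le i\le D\}.
\]
Its edges have length at most $\sqrt{1+D^2\theta^2}\le1+\theta/2=:\ell$. For $M=1$ this gives $\gamma=1/2$.

Finally, fix $1<M<2$ and consider bounded noise. Comparing volumes gives $\Gamma\le N(M-1)\le(1+2/(M-1))^d$, so the price is $O(\sqrt d)$ by Theorem~\ref{thm:alg}. Conversely, fix $\ell\in(1,2/M)$. By Hoeffding's inequality and a union bound, $e^{\Omega(d)}$ random sign vectors have, with positive probability, all pairwise distances within a factor $\ell$ of each other. Rescaling them and splitting them in half gives a $(D,1,\ell)$-configuration with $D=e^{\Omega(d)}$ and $\gamma=2-M\ell$. Lemma~\ref{lem:lower} gives a price of $\Omega(\sqrt d)$, which proves (c). \qed

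\section{Conclusions and Future Directions}\label{sec:conc}
We have located the slope at which the local guarantees of $k^*$-NN can be met by a single Lipschitz predictor. It is $3$ times the true constant for general metrics, $1+\sqrt2$ times in Hilbert space, and $1+\kappa(X)$ times in a normed space $X$. Below this slope, a local method outperforms every global fit by an unbounded factor on some datasets, regardless of computational effort.

Two questions remain open. The first is which spaces have bounded price at the threshold itself; $\ell_\infty$ and $\ell_2$ do, while the Euclidean plane does not. The second is the exact growth of the price in $\ell_2$ for $2\le M<1+\sqrt2$, where for bounded noise our bounds are $(\log n)^c$ and $O(\sqrt{\log n})$.

\appendix
\section{Proof of Lemma~\ref{lem:config}}\label{app}
\begin{proof}
Choose $\xi>0$ with $\theta+D\xi<\kappa(X)$ and $1-D\xi\ge1/\ell$. There are arbitrarily long finite sequences of unit vectors $u_1,u_2,\dots$ whose pairwise distances exceed $\theta+D\xi$. By the Hahn--Banach theorem, choose linear functionals $\varphi_j$ and $\varphi_{ij}$, for $i<j$, of norm one, with
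\[
\varphi_j(u_j)=1,\qquad\varphi_{ij}(u_i-u_j)=\|u_i-u_j\| .
\]
Partition $[-1,1]$ into finitely many intervals of length at most $\xi$. Color each triple $i<j<k$ by the list of intervals containing the five numbers
\[
\varphi_{ij}(u_k),\quad\varphi_{ik}(u_j),\quad\varphi_{jk}(u_i),\quad\varphi_j(u_i),\quad\varphi_j(u_k).
\]
If the sequence is long enough, Ramsey's theorem gives $D^2+2$ indices all of whose triples have the same color. Set aside the first and the last, and split the rest into $D$ consecutive blocks of size $D$.

Two indices $k,k'$ in one block lie on the same side of every index in any other block. Comparing the colors of the relevant triples therefore gives
\begin{align}
|\varphi_{ij}(u_k-u_{k'})|&\le\xi&&\text{if the block of $k,k'$ contains neither $i$ nor $j$},\label{eq:two}\\
|\varphi_j(u_k-u_{k'})|&\le\xi&&\text{if the block of $k,k'$ does not contain $j$}.\label{eq:one}
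\end{align}
For \eqref{eq:one}, the triples are completed by one of the two indices that were set aside, so that $j$ is in the middle.

Let $B$ consist of the sums that take one vector from each block. Let $A$ consist of the sums that skip one block and take one vector from each of the others. Each side has $D^D$ formal sums. Join two sums if one is obtained from the other by deleting a summand. A sum in $B$ has $D$ summands to delete, and a sum in $A$ has $D$ ways to fill its skipped block. So the graph is $D$-regular, and every edge has length $1$.

The difference between a sum in $B$ and a sum in $A$ consists of one vector $u_j$ from the skipped block, plus at most $D$ terms $u_k-u_{k'}$, each within some other block. Applying $\varphi_j$ and \eqref{eq:one} shows that its norm is at least $1-D\xi$.

Now take two different formal sums on the same side. If they use the same blocks, let $i<j$ be their choices in a block where they differ. Otherwise they skip different blocks, and we let $i<j$ be the two unmatched indices. In both cases the difference is $\pm(u_i-u_j)$ plus at most $D$ terms $u_k-u_{k'}$, each within a block that contains neither $i$ nor $j$. Applying $\varphi_{ij}$ and \eqref{eq:two} shows that its norm is at least $\|u_i-u_j\|-D\xi\ge\theta$.

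In particular, all $2D^D$ sums are distinct points. Multiplying them by $1/(1-D\xi)$, which lies in $[1,\ell]$, gives the required configuration.
\end{proof}

\end{document}
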